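# Assignably Safe Extremum Seeking with Curved Barriers: An Exact Gain Limit and Unsafe Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assignably Safe Extremum Seeking (ASfES) is known to converge locally for every gain $k$, filter bandwidth $\omega_{\rm f}$ and attractivity rate $c$ when the objective is a strictly convex quadratic and the barrier is linear. We determine how far this extends to curved barriers. We consider two or more parameters, an active constraint, small dither amplitude, small smoothing and fast dither. For smooth objectives with Hessian spectrum in $[m,L]$, $m>0$, ASfES converges locally for all objectives, all smooth concave barriers and all rates if and only if $k(\sqrt L-\sqrt m)^2\le 2\omega_{\rm f}$. Above this limit, for each small rate, there is a quadratic problem with an ellipsoidal safe set on which almost every initial state near the optimum leads to a lasting oscillation. The oscillation violates safety by an amount that does not shrink as the dither is refined. We also characterize the barriers that need no gain limit, give a sufficient rate with an optimal constant, and remove the limit by adding one term to the algorithm.

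## 1 Introduction

We find the largest gain at which the ASfES algorithm of Williams, Krstic and Scheinker [1] can be guaranteed to solve, locally, the convex problem
$$\min_\theta J(\theta)\quad\text{s.t.}\quad h(\theta)\ge0$$
from measurements of $J$ and $h$.

Theorem 1 of [1] gives local practical convergence for all $k,c,\omega_{\rm f}>0$. It is proved for quadratic $J$ and linear $h$, and [1] remarks that linearity costs essentially no generality because the result is local. We show that linearity is a real restriction. ASfES estimates $\|\nabla h\|^{-2}$ by a Riccati filter. For linear $h$ this filter lies outside the feedback loop of the average system. For curved $h$ it lies inside, and its lag can destabilize the optimum of a strongly convex problem.

### 1.1 Literature (safe extremum seeking, dynamics of safety filters)

The closest work is [1], whose Riccati filter follows Newton-based extremum seeking [2]. Nonlinear constraints are treated by the semiglobal design [3] and its multi-constraint extension [4], which approximate the safe gradient flow [5]. These designs have no Riccati state and require a sufficiently small, problem-dependent gain. Logarithmic barriers are used in [6], and [7] lifts safety certificates to full-order systems under sufficient time-scale separation. These works give sufficient conditions. We know of no earlier necessary condition on the gain for local convergence of ASfES.

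Exact safety filters can destabilize linear plants and cause oscillations [8, 9]. Our mechanism is different, since it disappears when the Riccati lag is compensated. The tools we borrow are classical: averaging [10], center manifold reduction and rescaling at a double zero eigenvalue [11], and the Shisha–Mond inequality [12].

### 1.2 Results and Contribution

For strongly convex objectives and concave barriers with an active constraint, we prove that
$$k(\sqrt L-\sqrt m)^2\le2\omega_{\rm f}\tag{1}$$
is the exact condition for local convergence at all rates (Theorems 1 and 2). It involves neither the dimension nor the curvature of the barrier. When (1) fails, we construct ellipsoids on which, at small rates, the barrier value behaves like a van der Pol oscillator.

A concave barrier needs no gain limit exactly when $\|\nabla h\|$ is locally constant on the boundary of the safe set (Theorem 3). Among strictly concave quadratics, only those describing balls qualify. A large enough rate $c$ always restores convergence, and we give a sufficient rate whose constant is optimal (Theorem 4). The theorems of [1], which concern linear barriers, are not contradicted.

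Organization: Sections 2 and 3 state the algorithm and the results. Section 4 gives the linearization and Section 5 the limit cycle. Section 6 modifies the algorithm, and Section 7 gives examples. The theorems are proved in the Appendix.

## 2 Algorithm

### 2.1 The ASfES Dynamics

Let $n\ge2$ and let $J,h:\mathbb R^n\to\mathbb R$ be smooth. With $F$ standing for each of $J$ and $h$, the algorithm of [1] is
$$
\begin{aligned}
\dot{\hat\theta}&=-kG_J+\gamma\,{\max}_\delta\{kG_J^TG_h-c\eta_h\}\,G_h,\\
\dot G_F&=-\omega_{\rm f}G_F+\omega_{\rm f}(F(\theta)-\eta_F)M(t),\\
\dot\eta_F&=\omega_{\rm f}(F(\theta)-\eta_F),\\
\dot\gamma&=\omega_{\rm f}\gamma(1-\gamma\|G_h\|^2).
\end{aligned}\tag{2}
$$
Here $\theta=\hat\theta+S(t)$, $S_i(t)=a\sin(\omega\omega_i't)$, $M=2S/a^2$, and $\max_\delta\{u\}=\frac12(u+\sqrt{u^2+\delta})$. The $\omega_i'$ are fixed distinct positive rationals. The state is $x=[\hat\theta;G_J;\eta_J;G_h;\eta_h;\gamma]$.

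### 2.2 Notation and the Limit System

On the open set $\mathcal U=\{kG_J^TG_h>c\eta_h\}$, averaging (2) and letting $a,\delta\to0$ gives the *limit system* (see Section 4.1)
$$
\begin{aligned}
\dot{\hat\theta}&=-kG_J+\gamma(kG_J^TG_h-c\eta_h)G_h, &\dot G_F&=\omega_{\rm f}(\nabla F(\hat\theta)-G_F),\\
\dot\gamma&=\omega_{\rm f}\gamma(1-\gamma\|G_h\|^2), &\dot\eta_F&=\omega_{\rm f}(F(\hat\theta)-\eta_F).
\end{aligned}\tag{3}
$$
Write $\bar x(\theta)=[\theta;\nabla J;J;\nabla h;h;\|\nabla h\|^{-2}]$ for the state whose estimates are exact at $\theta$. It is an equilibrium of (3) in $\mathcal U$ if
$$g:=\nabla h(\theta)\ne0,\qquad k\nabla J(\theta)=\mu g\ \text{ for some }\mu>0,\qquad c\,h(\theta)=0.\tag{4}$$
At such a point put
$$e=g/\|g\|,\qquad A=k\nabla^2J,\qquad B=-\mu\nabla^2h,\qquad K=A+B.$$
We partition vectors and matrices in an orthonormal basis whose first vector is $e$. Index 1 denotes the scalar normal part, and index 2 the tangential part.

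Let $\theta_s$ satisfy (4) with $c>0$. Put $x_s=\bar x(\theta_s)$, and let $N$ be the Jacobian of (3) at $x_s$.

We say that ASfES *converges locally* if there is $\rho>0$ such that, for all small $a,\delta>0$ and all $\omega\ge\omega^*(a,\delta)$, every solution of (2) with $\|x(0)-x_s\|\le\rho$ satisfies
$$\limsup_{t\to\infty}\|\theta(t)-\theta_s\|=O(a+\delta)+O(1/\omega).$$
The constant in $O(1/\omega)$ may depend on $a,\delta$.

We say that the optimum is *unstable* if $N$ has an eigenvalue with positive real part. The nearby equilibrium of the average system is then unstable for all small $a,\delta$.

## 3 Main Results

**Assumption 1.** $mI\preceq\nabla^2J\preceq LI$ everywhere, where $0<m\le L$.

**Assumption 2.** $h$ is concave and positive somewhere, and the unconstrained minimizer $\theta^*$ of $J$ has $h(\theta^*)<0$.

Under these assumptions $J$ has a unique minimizer $\theta_s$ on $\{h\ge0\}$. It satisfies (4) and $h(\theta_s)=0$, with $A\succ0$ and $B\succeq0$.

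**Theorem 1 (Convergence up to the Gain Limit).** *Under Assumptions 1–2, if (1) holds, then ASfES converges locally for every $c>0$.*

The next result shows that (1) cannot be relaxed for any quadratic objective.

**Theorem 2 (Unsafe Oscillation above the Gain Limit).** *Let $J$ be a quadratic whose Hessian has extreme eigenvalues $0<m<L$, and suppose that (1) fails.*

*(a) For every sufficiently small $c>0$ there are a strictly concave quadratic $h$ satisfying Assumption 2, a neighborhood $\mathcal N$ of $x_s$, and $b>0$ with the following property. For all small $a,\delta>0$, almost every $x(0)\in\mathcal N$, and all $\omega\ge\omega^*(a,\delta,x(0))$, the solution of (2) is bounded and*
$$\liminf_{t\to\infty}h(\theta(t))\le-b,\qquad\limsup_{t\to\infty}J(\theta(t))\ge J(\theta_s)+b.\tag{5}$$

*(b) For any $c>0$ such that*
$$k(\sqrt L-\sqrt m)^2>2\omega_{\rm f}+\frac{4\sqrt{mL}}{(\sqrt L+\sqrt m)^2}\,c,\tag{6}$$
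*some strictly concave quadratic $h$ satisfying Assumption 2 makes the optimum unstable.*

The violation $b$ does not depend on $a$, $\delta$ or $\omega$. Letting $m\to0$ in (1) and (6) shows that, when only $L$ is known, the exact stability limit is $kL\le2\omega_{\rm f}$ for *each fixed* rate $c$.

We next fix the barrier and vary the objective.

**Theorem 3 (Barriers That Need No Gain Limit).** *Fix any $k,c,\omega_{\rm f}>0$. Let $h$ be smooth, not necessarily concave, with $h(\theta_s)=0$ and $g=\nabla h(\theta_s)\neq0$. Call a strictly convex quadratic $J$ admissible if (4) holds at $\theta_s$ and $K\succ0$. If*
$$\nabla^2h(\theta_s)\,g=-\lambda g\quad\text{for some }\lambda\ge0,\tag{7}$$
*then ASfES converges locally for every admissible $J$. Otherwise the optimum is unstable for some admissible $J$.*

Admissibility makes $\theta_s$ a strict local constrained minimizer. Since $\nabla\|\nabla h\|^2=2\nabla^2h\nabla h$, a concave $h$ that is positive somewhere satisfies (7) on all of $\{h=0\}$ exactly when $\|\nabla h\|$ is locally constant there. For a strictly concave quadratic, $g$ takes every direction, so this forces the safe set to be a ball.

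**Theorem 4 (Rates That Can Always Be Assigned).** *Under Assumptions 1–2, ASfES converges locally if, at $\theta_s$,*
$$c\,\omega_{\rm f}^2\ge4\|B_{21}\|^2K_{11}.\tag{8}$$
*If 4 is replaced by any smaller constant, then (8) holds for some tuning and some quadratic problem in the plane, satisfying Assumptions 1–2, whose optimum is unstable.*

## 4 Convergence

Rescaling time in (3) divides $k,c,\mu,A,B$ by $\omega_{\rm f}$. **We therefore take $\omega_{\rm f}=1$ in Sections 4–6 and in the Appendix.**

### 4.1 The Average System

Write $S=a\varsigma$ and let $\langle\cdot\rangle$ be the mean over a period. Then $\langle\varsigma\rangle=0$ and $2\langle\varsigma\varsigma^T\rangle=I$, so
$$\big\langle(F(\hat\theta+S)-\eta_F)M\big\rangle=2\Big\langle\varsigma\varsigma^T\int_0^1\nabla F(\hat\theta+ra\varsigma)\,dr\Big\rangle .$$
This is smooth in $(\hat\theta,a)$ and equals $\nabla F(\hat\theta)$ at $a=0$. For $u>0$, $\max_\delta\{u\}$ is smooth in $(u,\delta)$ at $\delta=0$. Hence, on compact subsets of $\mathcal U$, the average of (2) is a smooth perturbation of (3) of size $O(a+\delta)$.

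We use the averaging theorem [10, Theorem 10.4] in the following form. For fixed $a,\delta$, solutions of (2) follow the average solutions within $O(1/\omega)$ on bounded time intervals, uniformly over initial times and compact sets of initial states. Near an exponentially stable equilibrium of the average system, the estimate holds for all time.

**Proposition 1.** *If $N$ is Hurwitz, then ASfES converges locally.*

*Proof.* By the implicit function theorem, the average system has an equilibrium $x_s+O(a+\delta)$. A quadratic Lyapunov function for $N$ shows that, for small $a,\delta$, this equilibrium is exponentially stable and attracts a fixed closed ball about $x_s$. For large $\omega$, finite-time averaging carries the solutions of (2) from this ball into the neighborhood where the all-time estimate holds. Finally, $\|S\|=O(a)$. ∎

### 4.2 Linearization

Throughout, $p=s^2+s$.

**Lemma 1.** *Let (4) hold with $A\succ0$. The Jacobian of (3) at $\bar x(\theta)$ has characteristic polynomial $(s+1)^{n+2}\Delta(s)$, where*
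$$\Delta(s)=\det\begin{bmatrix}(s+1)(p+c)+2sB_{11}&2sB_{12}\\K_{21}&pI+K_{22}\end{bmatrix}.\tag{9}$$

*Proof.* Consider the $(2n+1)$-dimensional space $V$ of variations
$$d\hat\theta=q,\qquad dG_F=\nabla^2F\,y,\qquad d\eta_F=\nabla F^Ty,\qquad d\gamma=\frac{z}{\mu\|g\|^3},$$
with $q,y\in\mathbb R^n$ and $z\in\mathbb R$. The linearized equations for $G_F,\eta_F$ show that $V$ is invariant, with $\dot y=q-y$. They also show that the Jacobian induces $-I$ on the quotient by $V$, which has dimension $n+2$.

The quantity $u=kG_J^TG_h-c\eta_h$ has equilibrium value $\mu\|g\|^2$. On $V$ its variation is $g^T(A-B-cI)y$. Hence $\dot q=-Ky+ee^T(A-B-cI)y+ze$. Together with the linearized Riccati equation, this gives
$$\dot q_1=-cy_1+z-2(By)_1,\qquad\dot q_2=-(Ky)_2,\qquad\dot z=-z+2(By)_1.\tag{10}$$
Eliminating $q=(s+1)y$ and $z=2(By)_1/(s+1)$ gives (9). ∎

When $B=0$ the matrix in (9) is triangular, so linear barriers are stable at every tuning. Curvature closes the loop through the entry $2sB_{12}$. Define
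$$\chi=A_{12}A_{22}^{-1}A_{21}.$$

**Lemma 2.** *Let $A\succ0$, $B\succeq0$ and $c>0$. Then $\Delta$ is Hurwitz if (i) $\chi\le2$, or if (ii) $4\|B_{21}\|^2K_{11}\le c$.*

The proof is in the Appendix.

## 5 Safety

In this section $J$ is the quadratic of Theorem 2, and $k(\sqrt L-\sqrt m)^2>2$. For $g_0\neq0$ and $Q\succ0$ define
$$h(\theta)=g_0^T(\theta-\theta_s)-\tfrac12(\theta-\theta_s)^TQ(\theta-\theta_s),\qquad\theta_s=\theta^*+A^{-1}g_0.\tag{11}$$
This barrier satisfies Assumption 2. The constrained minimizer is $\theta_s$, and there $g=g_0$, $\mu=1$ and $B=Q$.

### 5.1 Equilibria at Zero Rate

Let $\vartheta(\mu)$ minimize $kJ-\mu h$, for $\mu$ near 1. When $c=0$, every $\bar x(\vartheta(\mu))$ is an equilibrium of (3). Along this curve $B=\mu Q$ and $\vartheta'=K^{-1}g$, so $dh/d\mu=g^TK^{-1}g>0$.

The vector $K^{-1}e$ is a multiple of $[1;-K_{22}^{-1}K_{21}]$. Thus, for $c=0$, (9) gives
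$$\Delta'(0)=(1-\Omega)\det K_{22},\qquad\Omega:=-2\big(B_{11}-B_{12}K_{22}^{-1}K_{21}\big)=-2\,\frac{g^TBK^{-1}g}{g^TK^{-1}g}.\tag{12}$$
Equivalently, $\Omega=\mu\,d\|g\|^2/dh$ along the curve. This explains the instability. If $\|\nabla h\|$ grows as the parameter moves into the safe set, the lagging estimate $\gamma$ is too large and pushes the parameter further inward.

**Lemma 3.** *There is a smooth family $h_\nu$ of barriers (11), for $\nu$ near 0, such that at $(\mu,\nu)=(1,0)$*
$$\Omega=1,\qquad\Omega_\mu=0,\qquad\Omega_{\mu\mu}<0,\qquad\Omega_\nu>0.\tag{13}$$
*For $\nu=c=0$, the polynomial $\Delta$ at $\theta_s$ is $s^2$ times a Hurwitz polynomial.*

*Proof.* Let $u_1,u_2$ be orthonormal eigenvectors of $A$ for $km$ and $kL$. Let $P$ be their span and $\Pi$ the orthogonal projector onto $P^\perp$. For $\varphi\in(0,\pi/2)$ put
$$v_1=A^{1/2}(u_1\cos\varphi+u_2\sin\varphi),\qquad v_2=A^{1/2}(u_2\cos\varphi-u_1\sin\varphi).$$
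These vectors are orthonormal for the inner product defined by $A^{-1}$. For $\kappa,\tau_0>0$ take
$$Q=\kappa^{-1}v_1v_1^T+\kappa v_2v_2^T+\Pi,\qquad g_0=v_2-\tau_0v_1.$$
Then $v_1,v_2$ are eigenvectors of $QA^{-1}$, with eigenvalues $\kappa^{-1}$ and $\kappa$.

Along the curve, $(I+\mu QA^{-1})g=(I+QA^{-1})g_0$. Hence $g$ is a multiple of $v_2-\tau v_1$, and $K^{-1}v_i=r_iA^{-1}v_i$, where
$$\tau=\tau_0\frac{1+\kappa\mu}{\kappa+\mu},\qquad r_1=\frac\kappa{\kappa+\mu},\qquad r_2=\frac1{1+\kappa\mu}.$$
Since $BK^{-1}v_i=(1-r_i)v_i$, formula (12) becomes
$$\Omega=-2\,\frac{(v_2-\tau v_1)^T\big((1-r_2)v_2-(1-r_1)\tau v_1\big)}{r_2+r_1\tau^2}.$$
This expression extends smoothly to $\kappa=0$, where it equals
$$2\tau v_1^Tv_2-2\tau^2\|v_1\|^2=\Psi(\varphi)-2\|v_1\|^2\Big(\frac{\tau_0}\mu-\tau_*(\varphi)\Big)^2.$$
Here $\tau_*=v_1^Tv_2/(2\|v_1\|^2)>0$ and
$$\Psi(\varphi)=\frac{(v_1^Tv_2)^2}{2\|v_1\|^2}=\frac{k(L-m)^2}{2(m+L+m\cot^2\varphi+L\tan^2\varphi)}.$$
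On the interval $0<\tan^4\varphi<m/L$ we have $\Psi'>0$, and $\Psi$ rises from 0 to $\frac k2(\sqrt L-\sqrt m)^2>1$. Choose $\varphi$ in this interval with $\Psi=1$, and set $\tau_0=\tau_*(\varphi)$.

At $\kappa=0$ and $\mu=1$ we then have $\Omega=1$, $\Omega_\mu=\Omega_{\tau_0}=0$, and
$$\Omega_\varphi=\Psi'>0,\qquad\Omega_{\mu\tau_0}=4\|v_1\|^2\tau_*>0,\qquad\Omega_{\mu\mu}=-4\|v_1\|^2\tau_*^2<0.$$
So the Jacobian of $(\Omega,\Omega_\mu)$ with respect to $(\varphi,\tau_0)$ is invertible. For small $\kappa>0$, the implicit function theorem gives nearby values $(\varphi_\kappa,\tau_\kappa)$ with $\Omega=1$ and $\Omega_\mu=0$ at $\mu=1$. The strict inequalities persist. Fix such a $\kappa$, and set $\tau_0=\tau_\kappa$ and $\varphi=\varphi_\kappa+\nu$. This gives (13).

Both $A$ and $B$ preserve $P$, which contains $e$. So $\Delta$ is the product of the Hurwitz polynomial $\det(pI+K|_{P^\perp})$ and the determinant (9) for the plane $P$, whose blocks are scalars. With $c=0$ and $\Omega=1$, the latter equals
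$$s^2\big[s^3+3s^2+(3+2B_{11}+K_{22})s+1+2B_{11}+2K_{22}\big].$$
The cubic has positive coefficients and $3(3+2B_{11}+K_{22})>1+2B_{11}+2K_{22}$, so it is Hurwitz. ∎

### 5.2 The Reduced Model

We use two classical facts.

- *Center manifold reduction* [11, Chapter 5]. Suppose that an equilibrium of a smooth family has two zero eigenvalues and all others in the open left half-plane. Then, for nearby parameters, there is a family of locally invariant surfaces of any prescribed finite smoothness, tangent at the base point to the generalized null space. The surfaces contain all nearby equilibria. A nearby cycle that is asymptotically stable within its surface is asymptotically stable in the full system.
- *The van der Pol equation* [13, Section 3.8]. For $d_0,d_1,d_2>0$, the equation $X''=(d_1-d_2X^2)X'-d_0X$ has a hyperbolic limit cycle. The cycle surrounds the origin and attracts every nonzero solution.

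**Proposition 2 (Unsafe Limit Cycle).** *Let $\nu=\varepsilon^2$ and $c=\varepsilon^4$, with $\varepsilon>0$ small. Then (3) has an asymptotically stable cycle $\Gamma\subset\mathcal U$ on which $h(\hat\theta)$ takes both signs. The equilibrium $x_s$ is hyperbolic and has a two-dimensional unstable manifold. Every other point of that manifold is attracted to $\Gamma$.*

*Proof.* By Lemmas 1 and 3, the reduction applies at $x_s$ for $\nu=c=0$. Let $W$ denote the family of surfaces, taken of class $C^6$.

*Coordinates.* At $\nu=c=0$, the kernel of $N$ lies in $V$. By (10) it is the line spanned by a vector $w_0$ with $q=y=K^{-1}g$. Zero is a double eigenvalue, so there is $w_1$ with $Nw_1=w_0$.

Put $\xi=h_\nu(\hat\theta)$, and let $\zeta=\dot\xi$ be its derivative along (3). At the base point $d\zeta=d\xi\circ N$. Hence $d\zeta(w_0)=0$ and $d\xi(w_0)=d\zeta(w_1)=g^TK^{-1}g>0$. So $(\xi,\zeta)$ are local coordinates on $W$, in which
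$$\dot\xi=\zeta,\qquad\dot\zeta=\Phi(\xi,\zeta,\nu,c).$$
The equilibria of Section 5.1 are parametrized by $\xi$, so $\Phi(\xi,0,\nu,0)=0$. The point $x_s$ is an equilibrium for every $c$, so $\Phi(0,0,\nu,c)=0$. Therefore
$$\Phi=-c\,\xi\,\phi_0(\xi,\nu,c)+\zeta\,\phi_1(\xi,\zeta,\nu,c)$$
with $\phi_0,\phi_1$ of class $C^3$.

*Signs.* At each equilibrium on $W$,
$$(s+1)^{n+2}\Delta(s)=(s^2-\Phi_\zeta s-\Phi_\xi)R(s),$$
where $R$ is monic and Hurwitz. In particular $R(0)>0$. At $x_s$ we have $\Delta(0)=c\det K_{22}$. Comparing constant terms and letting $c\to0$ gives $d_0:=\phi_0(0,0,0)>0$.

For $c=0$, comparing coefficients of $s$ and using (12) gives
$$\phi_1(\xi,0,\nu,0)=\frac{\det K_{22}}{R(0)}\,(\Omega-1).$$
For every $\nu$, the value $\xi=0$ corresponds to $\mu=1$. So (13) shows that, at the origin,
$$\phi_1=\partial_\xi\phi_1=0,\qquad d_1:=\partial_\nu\phi_1>0,\qquad d_2:=-\tfrac12\partial_\xi^2\phi_1>0.$$

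*Rescaling.* Set $\xi=\varepsilon X$ and $\zeta=\varepsilon^3Y$, and use the time $\varepsilon^2t$. Then $X'=Y$ and
$$Y'=-X\phi_0(\varepsilon X,\varepsilon^2,\varepsilon^4)+Y\varepsilon^{-2}\phi_1(\varepsilon X,\varepsilon^3Y,\varepsilon^2,\varepsilon^4).$$
As $\varepsilon\to0$, the right side tends to $-d_0X+(d_1-d_2X^2)Y$ in $C^1$ on compact sets. The hyperbolic van der Pol cycle therefore persists, and $X$ takes both signs on it. This is $\Gamma$. It lies within $O(\varepsilon)$ of $x_s$, and hence in $\mathcal U$.

The origin remains a source. A quadratic Lyapunov function shows that, for all small $\varepsilon$, every nonzero solution inside a fixed small ellipse reaches that ellipse. The ellipse is a compact subset of the basin of the van der Pol cycle, so it lies in the basin of $\Gamma$ for small $\varepsilon$. The eigenvalues transverse to $W$ are stable. Thus $x_s$ is hyperbolic, and its local unstable manifold is a neighborhood of $x_s$ in $W$. ∎

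## 6 ASfES with a Feedforward Riccati Filter

The gain limit can be removed by the feedforward term used in dynamic matrix inversion [14]. Replace the last equation of (2) by
$$\dot\gamma=\omega_{\rm f}\gamma(1-\gamma\|G_h\|^2)-2\gamma^2G_h^T\dot G_h.\tag{14}$$
Here $\dot G_h$ denotes the right side of its filter equation, so no measurement is differentiated.

**Proposition 3.** *Under Assumptions 1–2, ASfES with (14) converges locally for all $k,c,\omega_{\rm f}>0$.*

*Proof.* The new term is linear in $\dot G_h$, so it keeps its form in the limit system. In (10) it adds $2(B\dot y)_1$ to $\dot z$. Then $\tilde z=z-2(By)_1$ satisfies $\dot{\tilde z}=-\tilde z$, and $\dot q_1=-cy_1+\tilde z$. So $\Delta$ becomes $(s+1)(p+c)\det(pI+K_{22})$, which is Hurwitz. The proof of Proposition 1 applies unchanged. ∎

## 7 Examples

### 7.1 Example 1: An Ellipse

Take $k=0.1$ and $\omega_{\rm f}=3$, as in the planar simulation of [1], and let
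$$J=30\theta_1+15\theta_1^2+15(5\theta_1+\theta_2)^2,\qquad h=\theta_1-\tfrac12(\theta_1+\theta_2)^2-\tfrac12\theta_2^2.$$
Then $\theta_s=0$ and $\mu=3$. After rescaling time, the rate is $\bar c=c/3$ and
$$A=\begin{bmatrix}26&5\\5&1\end{bmatrix},\qquad B=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$
Formula (9) gives
$$\Delta=s^5+3s^4+(8+\bar c)s^3+(9+2\bar c)s^2+(4\bar c-3)s+3\bar c.$$
For $c<9/4$ one coefficient is negative, so the optimum is unstable. This range contains both rates, $0.1$ and $1$, used in [1]. Theorem 1 guarantees local convergence for $k\le0.008$.

### 7.2 Example 2: A Circular Obstacle

Let $h=\|\theta\|^2-1$ and $J=\frac L2\|\theta-\theta^*\|^2$, with $\|\theta^*\|=r\in(0,1)$. At $\theta_s=\theta^*/r$ we have $B=-kL(1-r)I$ and $K=kLrI$. By (9) and the Routh–Hurwitz test, the optimum is unstable when $4kL(1-r)>2\omega_{\rm f}+c$. Here $m=L$, so (1) holds for every $k$. Concavity therefore cannot be dropped from Theorem 1.

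## 8 Conclusion

Local convergence of ASfES at every tuning extends beyond linear barriers exactly under condition (7). Over all concave barriers and all rates, the exact gain limit is (1). Above it, ASfES can oscillate across the boundary of an ellipsoid forever. The modification (14) removes the limit.

We proved the oscillation only for small $c$. For a fixed triple $(c,m,L)$, the stability limit lies between (1) and (6), and we have not determined its exact value.

## Appendix

### A.1 Proof of Lemma 2

Both hypotheses persist when $B$ is replaced by $rB$ with $0\le r\le1$. At $r=0$, the polynomial $\Delta=(s+1)(p+c)\det(pI+A_{22})$ is Hurwitz. Since $\Delta$ is monic of fixed degree, it suffices to show that each hypothesis excludes roots on the imaginary axis.

We have $\Delta(0)=c\det K_{22}>0$. Suppose that $\Delta(s)=0$ at $s=i\sigma$ with $\sigma>0$, and put $w=\sigma^2$. Since $p=-w+i\sigma$ is not real, $pI+K_{22}$ is invertible. So the matrix in (9) has a null vector $y=[1;y_2]$, and
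$$\frac{(s+1)(p+c)}s+2(By)_1=0,\qquad py_2+A_{21}+A_{22}y_2+(By)_2=0.\tag{15}$$

**Case (i).** Multiply the second equation on the left by $2y_2^*$, where $*$ denotes conjugate transpose, and add the first:
$$\frac{(s+1)(p+c)}s+2y^*By+2p\|y_2\|^2+2y_2^*A_{22}y_2+2y_2^*A_{21}=0.$$
Now multiply by $1-s$ and take real parts. We have $(1-s)(1+s)=1+w$ and $\operatorname{Re}[(p+c)/s]=1$, while $(1-s)p=(1+w)s$ is imaginary. Completing the square with $v=y_2+\frac{1-s}2A_{22}^{-1}A_{21}$ gives
$$(1+w)\Big(1-\frac\chi2\Big)+2y^*By+2v^*A_{22}v=0.$$
If $\chi\le2$, all three terms are nonnegative, so $By=0$. The first equation in (15) then gives $(s+1)(p+c)=0$, which is impossible.

**Case (ii).** Put
$$D=\frac{(s+1)(p+c)}s+2B_{11}=(1+c-w+2B_{11})+i\,\frac{2w-c}\sigma.$$
By (15), $D=-2B_{12}y_2$ and $y_2=-(pI+K_{22})^{-1}K_{21}$. For every $\lambda>0$,
$$|p+\lambda|^2=\lambda^2+w(1+w)-2w\lambda\ge\psi\lambda,\qquad\psi:=2\sqrt{w(1+w)}-2w>\sqrt{\frac w{1+w}}.$$
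Diagonalizing $K_{22}$ gives $\psi\|y_2\|^2\le K_{12}K_{22}^{-1}K_{21}\le K_{11}$. Hence
$$\psi|D|^2\le4\|B_{21}\|^2K_{11}\le c.$$
If $w\le1+c$, removing $2B_{11}\ge0$ does not increase $|D|$, so
$$\psi|D|^2\ge\psi\,\frac{1+w}w\,|p+c|^2\ge\psi^2\,\frac{1+w}w\,c>c.$$
If $w>1+c$, then $2w-c>1+w$, so $\psi|D|^2>\psi(1+w)^2/w>1+w>c$. Both alternatives give a contradiction. ∎

### A.2 Proof of Theorem 1

Put $r=e^TA^{-1}e$. The Schur complement formula gives $\chi=e^TAe-1/r$. The spectrum of $A$ lies in $[km,kL]$, so $A+k^2mLA^{-1}\preceq k(m+L)I$. Therefore
$$\chi\le k(m+L)-k^2mLr-\frac1r\le k(\sqrt L-\sqrt m)^2,$$
which is the Shisha–Mond inequality [12]. By (1), $\chi\le2$. Apply Lemma 2(i), Lemma 1 and Proposition 1. ∎

### A.3 Proof of Theorem 2

**Part (a).** Take $\varepsilon=c^{1/4}$, and take $h$ and $\Gamma$ from Proposition 2. Wherever $h>0$ we have $J>J(\theta_s)$. So there is $b>0$ with
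$$\min_\Gamma h\le-3b,\qquad\max_\Gamma J\ge J(\theta_s)+3b.$$

*Leaving the optimum.* By the stable and unstable manifold theorems with parameters, a small closed ball $\mathcal D\subset\mathcal U$ about $x_s$ has two properties:

- For small $a,\delta$, the points whose forward average orbit stays in $\mathcal D$ lie on a manifold of codimension two.
- The points whose backward orbit under (3) stays in $\mathcal D$ lie on the unstable manifold of $x_s$.

Let $E$ be the set of points of the second kind on $\partial\mathcal D$. By Proposition 2, $E$ is a compact subset of the open basin of $\Gamma$. Choose a compact neighborhood $\mathcal K$ of $E\cup\Gamma$ inside this basin.

There is a neighborhood $\mathcal N$ of $x_s$ such that, for small $a,\delta$, any average solution from $\mathcal N$ that reaches $\partial\mathcal D$ first does so in the interior of $\mathcal K$. Otherwise there would be counterexamples with $x(0)\to x_s$ and $a,\delta\to0$. Their hitting times would tend to infinity, so a subsequence of their hitting points would converge to a point of $E$. This is a contradiction.

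Thus, for small $a,\delta$ and almost every $x(0)\in\mathcal N$, the average solution enters the interior of $\mathcal K$ in finite time. So does the solution of (2) when $\omega$ is large.

*Recurrence.* Attraction to $\Gamma$ is uniform on $\mathcal K$. Hence there is $T>0$ such that every solution of (3) starting in $\mathcal K$ visits both $\{h\le-2b\}$ and $\{J\ge J(\theta_s)+2b\}$ during $[0,T]$, and lies in the interior of $\mathcal K$ at time $T$.

Now use compactness, continuous dependence and finite-time averaging. For small $a,\delta$ and large $\omega$, every solution of (2) that lies in $\mathcal K$ at a time $t_0$ stays in a fixed compact set on $[t_0,t_0+T]$ and lies in $\mathcal K$ at $t_0+T$. During this interval $\theta(t)$ visits both $\{h\le-b\}$ and $\{J\ge J(\theta_s)+b\}$. Iterating gives boundedness and (5).

**Part (b).** Let $P$ be the plane in the proof of Lemma 3. Choose an orthonormal basis of $P$, with first vector $e$, in which $A_{22}=k\sqrt{mL}$. The trace and determinant of $A|_P$ then give $\chi=k(\sqrt L-\sqrt m)^2$. Put $\tau=A_{12}/(2A_{22})$ and $v=[\tau;1]\in P$, so that
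$$1+\tau^2=\frac{(\sqrt L+\sqrt m)^2}{4\sqrt{mL}}.$$
Use (11) with $g_0=e$ and $Q=\beta vv^T+\beta^{-1}I$. As before, $\Delta$ has the planar determinant (9) as a factor. Divide this factor by $\beta$ and let $\beta\to\infty$. It converges coefficientwise to
$$(1+2\tau^2)s^3+2(1+\tau^2)s^2+\Big(1+c-\frac\chi2\Big)s+c.$$
This cubic has a root with positive real part if $2(1+\tau^2)(1+c-\chi/2)<(1+2\tau^2)c$. That inequality is $\chi>2+c/(1+\tau^2)$, which is (6). By Rouché's theorem, $\Delta$ has such a root for large $\beta$. ∎

### A.4 Proof of Theorem 3

We use the fact that a real monic polynomial with a negative coefficient has a root with positive real part.

Suppose first that $g$ is an eigenvector of $\nabla^2h(\theta_s)$, with eigenvalue $-\lambda$. Then $B_{12}=0$, $B_{11}=\mu\lambda$, and
$$\Delta=\big[s^3+2s^2+(1+c+2\mu\lambda)s+c\big]\det(pI+K_{22}).$$
If $\lambda\ge0$, this is Hurwitz, and Proposition 1 applies. If $\lambda<0$, choose $\mu$ with $1+c+2\mu\lambda<0$, and let $A$ be a large multiple of $I$. These data define an admissible quadratic $J$ whose optimum is unstable.

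If $g$ is not an eigenvector, take $\mu=1$, so that $B_{21}\ne0$. Fix $A_{22}\succ0$ with $K_{22}\succ0$, and choose $A_{21}$ so that $K_{21}=\tau B_{21}$. By (9),
$$\Delta'(0)=C-2\tau\,(\det K_{22})\,B_{12}K_{22}^{-1}B_{21},$$
where $C$ does not depend on $\tau$. This is negative for large $\tau$. Finally, $\Delta$ does not depend on $A_{11}$, and a large $A_{11}$ makes both $A$ and $K$ positive definite. ∎

### A.5 Proof of Theorem 4

Sufficiency follows from Lemma 2(ii), Lemma 1 and Proposition 1.

For optimality, let $0<C<4$ and fix $\lambda>1$ with $C\lambda^2<4$. Consider
$$\Delta_0(s)=(s+1)(p+c)^2+\lambda cs.$$
At $s=i\sqrt c+z$ we have $p+c=i\sqrt c\,(2z+1)+z^2+z$. Hence, locally uniformly in $z$,
$$\frac{\Delta_0(i\sqrt c+z)}{ic^{3/2}}\to\lambda-(2z+1)^2\qquad(c\to\infty).$$
The limit vanishes at $z=(\sqrt\lambda-1)/2>0$. So we can fix $c$ for which $\Delta_0$ has a root with positive real part.

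Now take $n=2$, $\beta>0$, and
$$B=\beta\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad A_{22}=c,\qquad A_{21}=-\frac{\lambda c}{2\beta},\qquad A_{11}=\frac{A_{21}^2}c+1.$$
Both matrices are positive definite, so (11) with $g_0=[1;0]$ realizes them. As $\beta\to0$, we have $\Delta\to\Delta_0$ and $CB_{21}^2K_{11}\to C\lambda^2c/4<c$. For small $\beta$, the optimum is therefore unstable although (8) holds with $C$ in place of 4. ∎
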